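# NEIGHBOR ATTENUATION AS A RECTIFIER: SHARP CONVERGENCE BOUNDS FOR RISK-AWARE DECENTRALIZED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk-aware decentralized learning chooses its gossip weights after the local updates, so the weights are correlated with the noise they are meant to average. The convergence theorem for NoRA (Anonymous, 2027) allows this dependence, but multiplies the noise by $C_B^2$, the squared mixing time of the network. We determine the correct coefficient. Under the original assumptions, including local steps and disconnected time-varying graphs, we reduce it to at most $\mathcal O(C_B)$ and obtain the leading rate $\mathcal O(1/\sqrt{mKT})$. If the gradient error also has a fourth moment, the coefficient is of order

$$1+\kappa+\psi^2\min\{1,q^2\}\,C_B,$$

up to two regularity factors of the weights. Here $\kappa$ is the noise coefficient of the unattenuated network, $\psi$ is the attenuation strength, and $q$ is the ratio of the noise-induced risk score to the risk threshold. On rings and tori, we prove a matching lower bound for every term of the convergence bound, at every threshold and for every $\psi\le1/2$. The construction shows that NoRA's symmetric rule can turn centered noise into a persistent current, even when all clients have the same objective.

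## 1 INTRODUCTION

In decentralized federated learning (DFL), clients alternate local stochastic updates with neighbor averaging. The best non-convex guarantees for this scheme use weights that are independent of the training samples (Koloskova et al., 2020; Takezawa et al., 2026). Independence keeps the noise centered as it passes through the network, so errors from different rounds cancel.

Adaptive collaboration gives up this independence. NoRA (Anonymous, 2027) multiplies an edge weight by $1-\psi$ whenever the product of a sensitivity estimate and a model distance exceeds a threshold $\tau_R$. Write $\mathcal G_T$ for the mean squared gradient norm of the network average over $T$ rounds. In the notation of Sections 3 and 4, NoRA's main theorem states that $\eta LK\le[64(1+C_B)]^{-1}$ implies

$$\mathcal G_T\le \frac{8\Delta}{\eta KT}+16L\eta\sigma_\rho^2+1280L^2\eta^2K(1+C_B^2)(\sigma_\rho^2+K\sigma_g^2).\tag{1}$$

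A factor $1/m$ in the second term is easy to recover, since it appears in Eq. (39) of that paper and is then discarded. The harder issue is the multiplier of $L^2\eta^2K\sigma_\rho^2$, which we call the *noise coefficient*. On a ring of $m$ clients it has order $m^4$ in (1), against $m$ for fixed weights. We therefore ask: *how much does it really cost to choose the weights after seeing the noise?*

We treat attenuation as a flux along the edges. The centered part of this flux behaves like ordinary noise, while its conditional mean can accumulate for a whole mixing time. This leads to three results:

- Under the assumptions of (1), we improve each of its terms and enlarge its step-size range. The noise coefficient becomes at most linear in $C_B$ (Theorem 1).
- With a fourth moment, we bound the cost of adaptivity in terms of both $\psi$ and $\tau_R$. The weights need not depend continuously on the models (Theorem 2).
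- We match this bound on rings and tori, using NoRA's own rule. We also show that its quadratic dependence on $1/\tau_R$ fails under second moments alone (Theorem 3).

## 2 Related Work

### 2.1 Decentralized Learning with Sample-Independent Mixing

Lian et al. (2017) proved linear speedup for decentralized SGD. Koloskova et al. (2020) covered local steps and expected contraction over windows, with a noise coefficient linear in the mixing time. For one fixed matrix and one local step, Takezawa et al. (2026) reduced the coefficient to $m^{-1}\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$. These last two papers give the closest upper bounds. Related eigenvalue sums describe noisy consensus (Xiao et al., 2007; Jadbabaie & Olshevsky, 2015).

Gradient tracking removes the heterogeneity term by changing the algorithm. Its non-convex analyses on time-varying graphs by Huang & Yuan (2022) and Song et al. (2026) also use matrices that do not depend on the samples.

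### 2.2 State-Dependent Collaboration

Lobel et al. (2011) and Aghajan & Touri (2020) proved convergence for convex problems with state-dependent or history-dependent communication. Bound (1) is the closest non-convex result that we know of in the literature. Table 1 compares the guarantees.

**Table 1.** Noise coefficients. The last two rows omit the factors $\mu$ and $r$ defined below, which are bounded on the networks of Section 5.

| Analysis | Sample-dependent weights | Windows and local steps | Noise coefficient |
|---|---|---|---|
| Koloskova et al. (2020) | no | yes | $C_B$ |
| Takezawa et al. (2026) | no | no | $\kappa$ |
| Anonymous (2027) | yes | yes | $C_B^2$ |
| Theorem 1 | yes | yes | $1+\min\{C_B,\ \kappa+\psi^2C_B\}$ |
| Theorem 2 (fourth moment), matched by Theorem 3 | yes | yes | $1+\kappa+\psi^2\min\{1,q^2\}C_B$ |

Our lower bound converts disagreement into gradient error through a piecewise quadratic, a device from the analysis of local SGD (Woodworth et al., 2020; Glasgow et al., 2022). The mechanism that creates the disagreement is analogous to a Brownian ratchet (Reimann, 2002). Our restart lemma is in the spirit of observability arguments from adaptive control (Anderson, 1977).

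## 3 Risk-Aware Averaging as an Edge Flux

### 3.1 Problem Formulation and the NoRA Iteration

The $m$ clients minimize $f=m^{-1}\sum_if_i$ on $\mathbb R^d$ from a common point $x^0$ with $f(x^0)-\inf f\le\Delta$. In round $t$, client $i$ sets $x_{i,0}^t=x_i^t$ and takes $K$ steps

$$x_{i,k+1}^t=x_{i,k}^t-\eta\big(g_{i,k}^t+\rho\,(J_{i,k}^t)^\top z_{i,k}^t\big).$$

Here $g_{i,k}^t$ is a mini-batch gradient, $J_{i,k}^t$ is the Jacobian of the logits on the same mini-batch, and $z_{i,k}^t$ is a standard Gaussian probe. All mini-batches and probes are drawn independently. The client sends

$$y_i^t=x_{i,K}^t,\qquad \phi_i^t=\Big(\frac1{Kd}\sum_{k<K}\|(J_{i,k}^t)^\top z_{i,k}^t\|^2\Big)^{1/2}.$$

The base matrices $W^t$ are nonnegative, symmetric and doubly stochastic. We take them to be deterministic; if they are drawn independently of the samples, one conditions on them. For an edge $e=(i,j)$ with $w_e^t>0$, put

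$$\phi_e^t=\max\{\phi_i^t,\phi_j^t\},\qquad \chi_e^t=\mathbb I\big[\phi_e^t\|y_i^t-y_j^t\|>\tau_R\big].$$

We call $e$ *flagged* if $\chi_e^t=1$. For $\psi\in[0,1)$, the matrix $A^t$ has off-diagonal entries $w_e^t(1-\psi\chi_e^t)$, and its diagonal makes the rows sum to one. The next models are $x_i^{t+1}=\sum_jA_{ij}^ty_j^t$. With $\bar x^t=m^{-1}\sum_ix_i^t$, our criterion is

$$\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2 .$$

### 3.2 Flux and Dissipation

Stack the models as rows of a matrix $X$, and use $\langle X,Y\rangle=m^{-1}\operatorname{tr}(X^\top Y)$ with norm $|X|$. Let $P=\mathbf 1\mathbf 1^\top/m$, $Q=I-P$, and let $\mathbf 1_i$ be the $i$th basis vector. Orient each edge once and write $\partial_eX=x_i-x_j$. For an edge field $F=(F_e)$ with values in $\mathbb R^d$, define

$$\operatorname{div}_tF=\sum_{e=(i,j)}w_e^t(\mathbf 1_i-\mathbf 1_j)F_e^\top,\qquad \|F\|_t^2=\frac1m\sum_ew_e^t\|F_e\|^2 .$$

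The energy dissipated by mixing is the nonnegative quadratic form $\mathcal E_t(X)=|X|^2-|A^tX|^2$. Set

$$\omega=\min\{1,\ 1+\min_t\lambda_{\min}(W^t)\},\qquad \mu=\frac1{(1-\psi)\omega}.$$

Thus $\omega=1$ for positive semidefinite weights, and always $\omega\ge\min\{1,2\min_{i,t}w_{ii}^t\}$. If $\omega=0$, expressions containing $\mu$ are read as $+\infty$.

**Proposition 1 (Flux representation).** *For all $X$ and $F$,*

$$A^tX=W^tX+\psi\operatorname{div}_t(\chi^t\partial X),\qquad \|\partial X\|_t^2\le2|X|^2,\qquad |\operatorname{div}_tF|^2\le2\|F\|_t^2,\tag{2}$$

$$\max\{\|\partial X\|_t^2,\ \|\partial(A^tX)\|_t^2\}\le\mu\,\mathcal E_t(X).\tag{3}$$

Appendix A gives the proof.

## 4 Convergence Analysis

The first four assumptions are those of Anonymous (2027). Expectations in Assumptions 2 and 3 are conditional on the history before the local step.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

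**Assumption 2 (Noise and heterogeneity).** The gradient $g_{i,k}^t$ has mean $\nabla f_i(x_{i,k}^t)$ and variance at most $\sigma_l^2$. For all $x$, $m^{-1}\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

**Assumption 3 (Jacobian moment).** $\mathbb E\|J_{i,k}^t\|_F^2\le G_H^2$.

**Assumption 4 (Window contraction).** Write $A_{t:s}=A^t\cdots A^s$, with empty products equal to $I$. For some integer $B\ge1$ and some $\beta\in(0,1)$, every window satisfies $\|A_{s+B-1:s}-P\|_2\le\beta$.

Put $\sigma_\rho^2=\sigma_l^2+\rho^2G_H^2$, $\bar G=G_H/\sqrt d$ and $C_B=B/(1-\beta)$. The noise coefficient of the base network is

$$\kappa=\max_{t<T}\frac1m\sum_{s<t}\|W_{t-1:s}-P\|_F^2 .$$

For a fixed $W$, it is at most $m^{-1}\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$.

**Theorem 1 (Convergence under the original assumptions).** *Let Assumptions 1–4 hold and let $\eta LK\le1/(12C_B)$. Then*

$$\mathcal G_T\le\frac{4\Delta}{\eta KT}+\frac{4L\eta\sigma_\rho^2}{m}+16L^2\eta^2K\sigma_\rho^2(1+2\Lambda)+128L^2\eta^2K^2C_B^2\sigma_g^2,\tag{4}$$

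*where $\Lambda=\min\{2C_B,\ \kappa+32\mu^2\psi^2C_B\}$.*

The proof is in Appendix B.5. It does not use the form of the flagging rule. The branch $\Lambda\le2C_B$ holds for any doubly stochastic matrices satisfying Assumption 4, provided $A^t$ is determined by the end of round $t$.

To capture the effect of the threshold, we add one assumption. Let $\varepsilon_{i,k}^t=g_{i,k}^t+\rho(J_{i,k}^t)^\top z_{i,k}^t-\nabla f_i(x_{i,k}^t)$, and let $\mathbb E_t$ condition on the history $\mathcal F_t$ before round $t$.

**Assumption 5 (Fourth moment of one round).** For some $\sigma_4\ge\sigma_\rho$ and all $i,t$, we have $\mathbb E_t\|\sum_{k<K}\varepsilon_{i,k}^t\|^4\le K^2\sigma_4^4$.

By (8) below, a conditional fourth-moment bound on each step suffices. Define

$$q=\frac{\eta\sqrt K\,\sigma_4\bar G}{\tau_R},\qquad r=\max_{t<T}\ \max_{i\ne j:\,w_{ij}^t>0}\ \sum_{s=0}^t\|W_{t-1:s}^\top(\mathbf 1_i-\mathbf 1_j)\|^2 .$$

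The numerator of $q$ is the scale of the risk score produced by one round of noise. For a fixed $W$ with smallest positive edge weight $w_{\min}$, we have $r\le1/(\omega w_{\min})$. Indeed, $I-W^2\succeq\omega(I-W)$, and the effective resistance across an edge is at most the reciprocal of its weight.

**Theorem 2 (Dependence on the risk threshold).** *Let Assumptions 1–5 hold and let $\eta LK\le1/(12C_B)$. For an absolute constant $C$,*

$$\mathcal G_T\le\frac{4\Delta}{\eta KT}+\frac{4L\eta\sigma_\rho^2}{m}+CL^2\eta^2K\sigma_4^2\Big(1+\kappa+\mu^3r^2\psi^2\min\{1,q^2\}C_B\Big)+128L^2\eta^2K^2C_B^2\sigma_g^2.\tag{5}$$

This is also proved in Appendix B.5. At a fixed threshold, the adaptive part of the noise term is of fourth order in $\eta$.

**Corollary 1 (Convergence rates).** *Under Assumptions 1–4, a suitable step size gives*

$$\mathcal G_T=\mathcal O\left(\sqrt{\frac{L\Delta\sigma_\rho^2}{mKT}}+\Big(\frac{L\Delta}{T}\Big)^{2/3}\Big(\frac{(1+\Lambda)\sigma_\rho^2}{K}+C_B^2\sigma_g^2\Big)^{1/3}+\frac{C_BL\Delta}{T}\right).\tag{6}$$

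*Under Assumption 5, one may replace $(1+\Lambda)\sigma_\rho^2$ by $(1+\kappa)\sigma_4^2$ at the cost of the extra term*

$$\Big(\frac{L\Delta}{T}\Big)^{4/5}\Big(\frac{\mu^3r^2\psi^2C_B\sigma_4^4\bar G^2}{K^2L^2\tau_R^2}\Big)^{1/5}.$$

For example, take a lazy ring with $\sigma_g=0$, and let only $m$ and $T$ vary. Then $C_B\asymp m^2$ and $\kappa=\mathcal O(m)$. Bound (1), even with its factor $1/m$ restored, certifies linear speedup after order $m^{11}$ rounds. Theorem 1 reduces this to $m^7$, and Theorem 2 to $m^5$. The last is the order that Takezawa et al. (2026) obtain for fixed weights.

## 5 Matching Lower Bounds

Let the base network be the torus $(\mathbb Z/n\mathbb Z)^b$, with $m=n^b$ and weight $w=1/(4b)$ on each edge. The case $b=1$ is the ring. Then $W\succeq0$, and its spectral gap is $\gamma=2w(1-\cos(2\pi/n))$.

For $\psi\le1/2$, Assumption 4 holds with $B=1$ and $C_B=1/((1-\psi)\gamma)\asymp n^2$. Moreover, $\mu\le2$ and $r\le4b$. For $T\ge n^2$, the order of $\kappa$ is $m$ if $b=1$, $\log m$ if $b=2$, and $1$ if $b\ge3$. Since $\gamma\le\pi^2/n^2$, the next theorem covers every step size allowed in Theorem 2.

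**Theorem 3 (Sharpness).** *For each $b\ge1$ there are constants $c,C>0$ with the following property. Let $n\ge C$ be a multiple of $40b$. Let $\psi\in[0,1/2]$, $K\ge1$, $\sigma_g\ge0$ and $L,\Delta,\sigma,\bar G,\tau_R>0$. Suppose that $\eta LK\le n^{-2}$ and $T\ge C/(\eta LK)$, and put $q=\eta\sqrt K\sigma\bar G/\tau_R$.*

*There is a problem, in some dimension $d$, such that for all sufficiently small $\rho>0$ Assumptions 1–5 hold with $\sigma_\rho\le\sigma_4=\sigma$ and $G_H/\sqrt d\le\bar G$, and NoRA satisfies*

$$\mathcal G_T\ge c\left[\frac{\Delta}{\eta KT}+\frac{L\eta\sigma^2}{m}+L^2\eta^2K\sigma^2\big(1+\kappa+\psi^2\min\{1,q^2\}C_B\big)+L^2\eta^2K^2C_B^2\sigma_g^2\right].\tag{7}$$

*If Assumption 5 is not required, (7) holds with $\min\{1,q\}$ in place of $\min\{1,q^2\}$.*

Appendix C contains the proof. Together, (5) and (7) locate the point at which adaptivity starts to matter. On these networks, NoRA keeps the worst-case noise coefficient of fixed gossip exactly when

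$$\psi\min\{1,q\}=\mathcal O\big(\sqrt{(1+\kappa)/C_B}\big).$$

On a ring, this boundary has order $m^{-1/2}$. Beyond it the coefficient grows quadratically. It reaches order $m^2$ when $\psi$ and $q$ are constant.

## 6 Conclusion

We reduced NoRA's noise coefficient from $C_B^2$ to at most order $C_B$ under its original assumptions. With a fourth moment, we found its exact worst-case order on rings and tori as a function of both risk parameters.

The lower bound concerns constant-step NoRA, and does not apply to all decentralized algorithms. Its hardest instance uses many logits and a small probe scale. When $K\sigma_g^2\gtrsim\sigma_\rho^2$, the heterogeneity term dominates the network noise term; Theorem 3 shows that its order cannot be improved either. Under second moments alone, the exact dependence on $q<1$ remains open.

## AI USE STATEMENT

An AI system produced the results and text of this paper. The proofs have not been formally verified.

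## REPRODUCIBILITY STATEMENT

The paper reports no experiments. All proofs and hard instances appear in the appendices.

## REFERENCES

A. Aghajan and B. Touri. Distributed optimization over dependent random networks. arXiv:2010.01956, 2020.

B. D. O. Anderson. Exponential stability of linear equations arising in adaptive identification. *IEEE Transactions on Automatic Control*, 1977.

Anonymous. Neighbor averaging as perturbation: Risk-aware decentralized federated learning via noise-probed sensitivity. Under review at *ICLR*, 2027.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

X. Huang and K. Yuan. Optimal complexity in non-convex decentralized learning over time-varying networks. arXiv:2211.00533, 2022.

A. Jadbabaie and A. Olshevsky. Scaling laws for consensus protocols subject to noise. arXiv:1508.00036, 2015.

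A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. *NeurIPS*, 2017.

I. Lobel, A. Ozdaglar, and D. Feijer. Distributed multi-agent optimization with state-dependent communication. *Mathematical Programming*, 2011.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports*, 2002.

Y. Song, K. Huang, and S. Pu. Distributed stochastic gradient tracking over time-varying networks: Linear speedup for smooth nonconvex optimization. arXiv:2612.42328, 2026.

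Y. Takezawa, A. Koloskova, and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. *ICML*, 2026. arXiv:2606.09154.

B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir, and N. Srebro. Is local SGD better than minibatch SGD? *ICML*, 2020.

L. Xiao, S. Boyd, and S.-J. Kim. Distributed average consensus with least-mean-square deviation. *Journal of Parallel and Distributed Computing*, 2007.

## A Proof of Proposition 1

*Proof.* The identity in (2) restates the definition of $A^t$. Next, $\|\partial X\|_t^2=\langle X,(I-W^t)X\rangle\le2|X|^2$. Since $\operatorname{div}_t$ is the adjoint of $\partial$, the last part of (2) follows.

Drop the index $t$. Comparing edge weights gives $I-A\succeq(1-\psi)(I-W)$ and $I+A\succeq I+W\succeq\omega I$. The matrix $A$ is symmetric with spectrum in $[-1,1]$, so

$$I-A^2\succeq\omega(I-A)\succeq\omega A(I-A)A.$$

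Thus $\mu(I-A^2)$ dominates both $I-W$ and $A(I-W)A$, which is (3). □

## B Convergence Proofs and Auxiliary Results

Write $\overline{\mathbb E}\,a_t=T^{-1}\sum_{t<T}\mathbb Ea_t$, $\alpha=\eta LK$ and $\nu=\eta\sqrt K\sigma_\rho$. All iterates are square integrable, by induction from Assumptions 1–3. In this appendix, $C$ denotes absolute constants.

### B.1 Noise and Drift

Conditionally on the mini-batch, the probe term is centered with second moment $\rho^2\|J\|_F^2$. The errors $\varepsilon_{i,k}^t$ are therefore martingale differences with second moments at most $\sigma_\rho^2$. They are orthogonal across clients, steps and rounds.

Let $N^t$ and $G^t$ have rows $-\eta\sum_k\varepsilon_{i,k}^t$ and $-\eta\sum_k\nabla f_i(x_{i,k}^t)$. Then $Y^t=X^t+N^t+G^t$, $\mathbb E_tN^t=0$ and $\mathbb E|N^t|^2\le\nu^2$. Along the realized matrices, $QX^t=S^t+V^t$, where

$$S^{t+1}=A^t(S^t+QN^t),\qquad V^{t+1}=A^t(V^t+QG^t),\qquad S^0=V^0=0.$$

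Put $\Gamma=\overline{\mathbb E}|G^t|^2$.

We will use a standard inequality for vector martingale differences (cf. Pinelis, 1994):

$$\Big\|\sum_j\xi_j\Big\|_{L^4}^2\le4\sum_j\|\xi_j\|_{L^4}^2.\tag{8}$$

To check it, let a partial sum and the next difference have $L^4$ norms $a$ and $b$. Expanding and applying Hölder's inequality bounds the next fourth moment by $a^4+6a^2b^2+4ab^3+b^4\le(a^2+4b^2)^2$.

### B.2 Dissipation of Adaptive Mixing Products

In this subsection, all round-$t$ inputs are square integrable and $\mathcal F_{t+1}$-measurable. Matrix inputs have zero column sums. The inputs may be correlated with $A^t$ in any way.

**Lemma 1 (Restart).** *Let $R_s^t$, $t\ge s$, solve $R^{t+1}=A^t(R^t+U^t)+\widetilde U^t$ from $R_s^s=0$. Suppose that numbers $c_t\ge0$ satisfy*

$$\mathbb E|R_s^{u+1}|^2+\sum_{t=s}^u\mathbb E\,\mathcal E_t(R_s^t+U^t)\le\sum_{t=s}^uc_t\qquad(0\le s\le u<T).\tag{9}$$

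*Then $\sum_{t<T}\mathbb E|R_0^t|^2\le4C_B\sum_{t<T}c_t$.*

*Proof.* For $t\ge T$, set $A^t=P$ and set the inputs and $c_t$ to zero. Both (9) and Assumption 4 persist. By linearity, $R_0^t-R_s^t=A_{t-1:s}R_0^s$. Assumption 4 and telescoping give, on every sample path,

$$(1-\beta^2)|R_0^s|^2\le\sum_{t=s}^{s+B-1}\mathcal E_t(A_{t-1:s}R_0^s)\le2\sum_{t=s}^{s+B-1}\big[\mathcal E_t(R_0^t+U^t)+\mathcal E_t(R_s^t+U^t)\big].$$

Take expectations and sum over $s<T$. Each round lies in at most $B$ windows. Hence (9) bounds the total of each of the two bracketed terms by $B\sum_tc_t$. Finally, $B/(1-\beta^2)\le C_B$. □

**Lemma 2 (Three responses).** *Let $R^0=0$.*

*(a) If $R^{t+1}=A^t(R^t+U^t)$ and $\mathbb E_tU^t=0$, then*

$$\overline{\mathbb E}\,\mathcal E_t(R^t+U^t)\le\overline{\mathbb E}|U^t|^2,\qquad \overline{\mathbb E}|R^t|^2\le4C_B\overline{\mathbb E}|U^t|^2.$$

*(b) If $R^{t+1}=A^tR^t+\psi\operatorname{div}_tF^t$, then*

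$$\overline{\mathbb E}\,\mathcal E_t(R^t)\le8\mu\psi^2\,\overline{\mathbb E}\|F^t\|_t^2,\qquad \overline{\mathbb E}|R^t|^2\le32\mu\psi^2C_B\overline{\mathbb E}\|F^t\|_t^2.$$

*(c) If $R^{t+1}=A^t(R^t+U^t)$ with arbitrary $U^t$, then*

$$\overline{\mathbb E}\,\mathcal E_t(R^t+U^t)\le3C_B\overline{\mathbb E}|U^t|^2,\qquad \overline{\mathbb E}|R^t|^2\le C_B^2\overline{\mathbb E}|U^t|^2.$$

*Proof.* In cases (a) and (c),

$$|R^{t+1}|^2+\mathcal E_t(R^t+U^t)=|R^t|^2+2\langle R^t,U^t\rangle+|U^t|^2.\tag{10}$$

In (a), the cross term has mean zero, also for every restarted solution. Thus (9) holds with $c_t=\mathbb E|U^t|^2$, and Lemma 1 applies.

In (b), Proposition 1 and $\mu\ge1$ give

$$\begin{aligned}|R^{t+1}|^2&\le|R^t|^2-\mathcal E_t(R^t)+2\psi\sqrt{\mu\mathcal E_t(R^t)}\,\|F^t\|_t+2\psi^2\|F^t\|_t^2\\&\le|R^t|^2-\tfrac12\mathcal E_t(R^t)+4\mu\psi^2\|F^t\|_t^2 .\end{aligned}$$

This holds for every restart, so (9) holds with $c_t=8\mu\psi^2\mathbb E\|F^t\|_t^2$.

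In (c), $|R^t|\le\sum_{s<t}\beta^{\lfloor(t-s)/B\rfloor}|U^s|$. The kernel has sum at most $C_B$, so Young's convolution inequality gives the second bound. Summing (10) and applying Cauchy–Schwarz gives the first. □

### B.3 Consensus Error Under Adaptive Mixing

**Lemma 3 (Arbitrary flags).** *Under Assumptions 1–4, $\overline{\mathbb E}|S^t|^2\le2\Lambda\nu^2$.*

*Proof.* Lemma 2(a) gives the bound $4C_B\nu^2$. For the other branch, define $Z^0=0$, $H^t=Z^t+QN^t$ and $Z^{t+1}=W^tH^t$. Orthogonality of the errors gives $\mathbb E|Z^t|^2\le\kappa\nu^2$.

Since $\omega\|\partial H^t\|_t^2\le|H^t|^2-|W^tH^t|^2$, telescoping as in (10) gives $\overline{\mathbb E}\|\partial H^t\|_t^2\le\nu^2/\omega\le\mu\nu^2$. By (2), the difference $D^t=S^t-Z^t$ satisfies

$$D^{t+1}=A^tD^t+\psi\operatorname{div}_t(\chi^t\partial H^t).$$

Lemma 2(b) yields $\overline{\mathbb E}|D^t|^2\le32\mu^2\psi^2C_B\nu^2$. Now use $|S^t|^2\le2|Z^t|^2+2|D^t|^2$. □

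Lemma 3 charges the entire energy of the flux. To reach the sharp dependence on the threshold, we move the centered part of the flux caused by fresh noise into the reference process.

**Lemma 4 (Threshold flags).** *Under Assumptions 1–5, with $\nu_4=\eta\sqrt K\sigma_4$,*

$$\overline{\mathbb E}|S^t|^2\le C\nu_4^2\big(1+\kappa+\mu^3r^2\psi^2q^2C_B\big)+2C_B^2\Gamma .$$

*Proof.* Starting from $Z^0=0$, define recursively

$$H^t=Z^t+QN^t,\qquad U_e^t=\chi_e^t\,\mathbb I\big[\|\partial_eZ^t\|\le\|\partial_eN^t\|\big]\,\partial_eH^t,$$

$$Z^{t+1}=W^tH^t+\psi\operatorname{div}_t(U^t-\mathbb E_tU^t).$$

Then $D^t=S^t-Z^t$ obeys the recursion of Lemma 2(b) with

$$F^t=(\chi^t\partial H^t-U^t)+\mathbb E_tU^t.$$

*Step 1: moments of $Z^t$.* We have $\|U_e^t\|\le2\|\partial_eN^t\|$, so $\|U_e^t\|_{L^4}\le4\nu_4$. Given $\mathcal F_t$, the variable $U_e^t$ depends only on the samples and probes of the two endpoints of $e$.

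Fix $v\in\mathbb R^m$ and reveal the round-$t$ randomness one client at a time. This writes $v^\top\operatorname{div}_t(U^t-\mathbb E_tU^t)$ as a sum of $m$ martingale differences. By independence, the $i$th difference involves only edges at $i$. Its $L^4$ norm is at most $8\nu_4\sum_{e\ni i}w_e^t|\partial_ev|$. Moreover,

$$\sum_i\Big(\sum_{e\ni i}w_e^t|\partial_ev|\Big)^2\le2\sum_ew_e^t|\partial_ev|^2\le4\|v\|^2 .$$

Unrolling the recursion gives

$$Z^t=\sum_{s<t}W_{t-1:s}QN^s+\psi\sum_{s<t}W_{t-1:s+1}Q\operatorname{div}_s(U^s-\mathbb E_sU^s).$$

Apply (8) to each sum to get

$$\|v^\top Z^t\|_{L^4}^2\le C\nu_4^2\sum_{s=0}^t\|QW_{t-1:s}^\top v\|^2.$$

Averaging over $v=\mathbf 1_i$, and then taking $v=\mathbf 1_i-\mathbf 1_j$ for an edge $e$ of round $t$, yields

$$\mathbb E|Z^t|^2\le C(1+\kappa)\nu_4^2,\qquad \|\partial_eZ^t\|_{L^4}^2\le Cr\nu_4^2.\tag{11}$$

*Step 2: size of the remaining flux.* Put $R^t=D^t+V^t+QG^t$, so that $\partial Y^t=\partial H^t+\partial R^t$. Omit the index $t$, and let $h_e=\max\{\|\partial_eZ\|,\|\partial_eN\|\}$ and $\theta=1/(120\mu)$. If $e$ is flagged and $h_e>\theta\|\partial_eR\|$, then $\tau_R<3\phi_eh_e/\theta$. Since $\|\partial_eH\|\le2h_e$, in all cases

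$$\chi_e\|\partial_eH\|\le2\theta\|\partial_eR\|+\frac{6\phi_eh_e^2}{\theta\tau_R}.$$

Where $U_e\neq0$ we have $h_e=\|\partial_eN\|$. Where $\chi_e\partial_eH-U_e\ne0$ we have $h_e=\|\partial_eZ\|$. Consequently,

$$\|F_e\|\le2\theta\big(\|\partial_eR\|+\mathbb E_t\|\partial_eR\|\big)+\frac6{\theta\tau_R}\Big(\phi_e\|\partial_eZ\|^2+\mathbb E_t\big[\phi_e\|\partial_eN\|^2\big]\Big).$$

Assumption 3 gives $\mathbb E_t\phi_e^2\le2\bar G^2$. Because $Z^t$ is $\mathcal F_t$-measurable, (11) bounds the $L^2$ norm of $\phi_e\|\partial_eZ\|^2$ by $C\bar Gr\nu_4^2$. Conditional Cauchy–Schwarz bounds $\mathbb E_t[\phi_e\|\partial_eN\|^2]$ by $C\bar G\nu_4^2$. Using $r\ge2$ and $\sum_ew_e^t\le m/2$, we obtain

$$\overline{\mathbb E}\|F^t\|_t^2\le32\theta^2\,\overline{\mathbb E}\|\partial R^t\|_t^2+C\mu^2r^2q^2\nu_4^2.\tag{12}$$

*Step 3: absorption.* By (3) and Lemma 2(b,c),

$$\overline{\mathbb E}\|\partial R^t\|_t^2\le16\mu^2\,\overline{\mathbb E}\|F^t\|_t^2+6\mu C_B\Gamma.$$

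Insert this into (12). Since $512\theta^2\mu^2\le1/2$ and $384\theta^2\mu\le1/(32\mu)$,

$$\overline{\mathbb E}\|F^t\|_t^2\le\frac{C_B\Gamma}{32\mu}+C\mu^2r^2q^2\nu_4^2 .$$

Lemma 2(b) now gives $\overline{\mathbb E}|D^t|^2\le C_B^2\Gamma+C\mu^3r^2\psi^2q^2C_B\nu_4^2$. Combine this with (11). □

### B.4 Local Deviation and Descent

**Lemma 5 (Descent).** *If $\alpha C_B\le1/12$ and $\overline{\mathbb E}|S^t|^2\le\mathcal N+2C_B^2\Gamma$ for a number $\mathcal N\ge 0$, then*

$$\mathcal G_T\le\frac{4\Delta}{\eta KT}+\frac{4L\eta\sigma_\rho^2}m+16L^2(\mathcal N+\nu^2)+128\alpha^2C_B^2\sigma_g^2 .$$

*Proof.* Let $X_k^t$ stack the models at local step $k$. Put $\mathcal D_t=\max_{k<K}\mathbb E|X_k^t-PX^t|^2$, and let $\mathcal D$ be its average over $t<T$. By Assumptions 1 and 2, every partial sum in $G^t$ has mean square at most

$$2\alpha^2\mathcal D_t+2\eta^2K^2\big(\mathbb E\|\nabla f(\bar x^t)\|^2+\sigma_g^2\big).$$

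The time average of this bound is $\Gamma'=2\alpha^2\mathcal D+2\eta^2K^2(\mathcal G_T+\sigma_g^2)$, and $\Gamma'\ge\Gamma$.

The matrix $X_k^t-PX^t$ is the sum of $S^t$, $V^t$, a partial noise sum and a partial drift sum. By Lemma 2(c) and $C_B\ge1$, we get $\mathcal D\le4(\mathcal N+\nu^2)+16C_B^2\Gamma'$. Since $32\alpha^2C_B^2\le1/2$,

$$\mathcal D\le8(\mathcal N+\nu^2)+64C_B^2\eta^2K^2(\mathcal G_T+\sigma_g^2).\tag{13}$$

Mixing preserves the average. Hence $\bar x^{t+1}=\bar x^t-\eta Kv^t+\bar N^t$, where $v^t=(mK)^{-1}\sum_{i,k}\nabla f_i(x_{i,k}^t)$ and $\bar N^t$ is the mean row of $N^t$. We have

$$\mathbb E\|v^t-\nabla f(\bar x^t)\|^2\le L^2\mathcal D_t,\qquad \mathbb E_t\bar N^t=0,\qquad \mathbb E\|\bar N^t\|^2\le\nu^2/m.$$

Smoothness, polarization and $\alpha\le1/2$ give

$$\begin{aligned}\mathbb E[f(\bar x^{t+1})-f(\bar x^t)]&\le-\eta K\,\mathbb E[\nabla f(\bar x^t)^\top v^t]+\alpha\eta K\,\mathbb E\|v^t\|^2+L\nu^2/m\\&\le-\tfrac12\eta K\,\mathbb E\|\nabla f(\bar x^t)\|^2+\tfrac12\eta KL^2\mathcal D_t+L\nu^2/m .\end{aligned}$$

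Summing yields $\mathcal G_T\le2\Delta/(\eta KT)+2L\eta\sigma_\rho^2/m+L^2\mathcal D$. Substitute (13) and use $64\alpha^2C_B^2\le1/2$. □

### B.5 Proofs of Theorems 1 and 2

*Proof.* Lemmas 3 and 5, with $\mathcal N=2\Lambda\nu^2$, give (4). For $q\le1$, Lemmas 4 and 5 give (5). For $q>1$, (5) follows from (4), since $\mu,r\ge1$ and $\sigma_4\ge\sigma_\rho$. □

### B.6 Proof of Corollary 1

*Proof.* Use $\min\{1,q^2\}\le q^2$ in (5). Both upper bounds then have the form $\mathcal O(L\Delta/(\alpha T)+\sum_{j\in\{1,2,4\}}a_j\alpha^j)$, with $a_j$ independent of $\alpha$. Choose $\alpha$ as the minimum of $1/(12C_B)$ and the numbers $(L\Delta/(a_jT))^{1/(j+1)}$ for which $a_j>0$. The bound becomes

$$\mathcal O\Big(C_BL\Delta/T+\sum_ja_j^{1/(j+1)}(L\Delta/T)^{j/(j+1)}\Big).$$

Reading the $a_j$ from (4) and (5) gives the two claims. □

## C Proof of Theorem 3

It suffices to give one problem for each term of (7), and to select the problem for the largest term. Our problems satisfy $\sigma_\rho,\sigma_4\le4\sigma$. Running the construction with $\sigma/4$ changes only $c$.

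In this appendix, $\nu=\eta\sqrt K\sigma$, and constants may depend on $b$. We fix a small $\delta=\delta(b)$ and then take $n$ and $\eta LKT$ large. A constant $C$ that multiplies a power of $\delta$ does not depend on $\delta$. In Sections C.1 and C.3 the logits are zero, so no edge is flagged.

### C.1 The Two Centralized Terms

Take $f_i(x)=\lambda x^2/2$ with $\lambda=1/(2\eta KT)\le L$, no noise, and $x^0=\sqrt{2\Delta/\lambda}$. All iterates stay above $x^0/2$, so $\mathcal G_T\ge\Delta/(4\eta KT)$.

Next take $f_i(x)=Lx^2/2$, $x^0=0$ and Gaussian gradient noise of variance $\sigma^2$. Then

$$\mathbb E(\bar x^t)^2=\frac{\eta^2\sigma^2}{m}\sum_{j<Kt}(1-\eta L)^{2j}.$$

This is at least $c\eta\sigma^2/(Lm)$ once $t\ge1/(\eta LK)$, which gives the second term.

### C.2 From Disagreement to Gradient Error

Put $L_0=\delta^2L$ and $\alpha_0=\eta L_0K\le\delta^2n^{-2}$. Let $f_0(0)=0$ and $f_0'(x)=L_0(3x+|x|)/4$. The remaining problems start at $0$ and have

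$$f_i(x)=f_0(x_{[1]})-\zeta_ix_{[1]},\qquad \sum_i\zeta_i=0,\qquad |\zeta_i|\le\zeta,$$

where $x_{[1]}$ is the first coordinate. Unless stated otherwise, $X^t,Y^t,G^t$ now denote first coordinates only.

The *layer* $l(i)$ of a client is its first lattice coordinate. The vector $u_i=\sin(2\pi l(i)/n)$ satisfies $Wu=(1-\gamma)u$. With $T'=\lfloor T/2\rfloor$, define

$$a_t=\frac1m\sum_i\mathbb E|x_i^t|,\qquad \bar a=\frac1{T'}\sum_{t<T'}a_t,\qquad \varpi_t=\frac{2(T'-1-t)}{T'(T'-1)}\quad(t<T').$$

The weights $\varpi_t$ sum to one and are at most $2/T'$. The forcing along $u$ is

$$\mathcal J_t=(1-\gamma)\frac{\eta K}m\sum_iu_i\zeta_i+\psi\,\mathbb E\langle u,\operatorname{div}(\chi^t\partial Y^t)\rangle.$$

**Lemma 6 (Conversion).** *Suppose the first coordinate of each gradient error has conditional variance at most $\sigma_0^2$, and put $\nu_0=\eta\sqrt K\sigma_0$. Then*

$$\sqrt{\mathcal G_T}\ge\frac{L_0}{96}(\bar a-2\eta K\zeta),\qquad \sum_{t<T'}\varpi_t\mathcal J_t\le\frac C{n^2}(\bar a+\nu_0+\eta K\zeta).\tag{14}$$

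*Proof.* Let $a_{t,k}$ be the analogue of $a_t$ at local step $k$. We have

$$(1-\eta L_0)|x|\le|x-\eta f_0'(x)|\le(1-\eta L_0/2)|x|.\tag{15}$$

Conditional Jensen gives the lower bound below. Induction on conditional second moments gives the upper bound:

$$(1-\alpha_0)a_t-\eta K\zeta\le a_{t,k}\le a_t+\nu_0+\eta K\zeta.\tag{16}$$

The numbers $z_{t,k}=-\mathbb E\bar x_k^t$ satisfy $z_{t,k+1}=(1-\frac34\eta L_0)z_{t,k}+\frac14\eta L_0a_{t,k}$, so they are nonnegative. Write $z_t=z_{t,0}$. Since $\alpha_0\le1/4$, (16) implies

$$z_{t+1}\ge(1-\alpha_0)z_t+\tfrac18\alpha_0(a_t-2\eta K\zeta)_+.$$

Let $\bar z$ be the average of $z_t$ over $t<T$, and choose $s\in[T',T-1]$ with $z_s\le2\bar z$. Summing over $t<s$ gives

$$(2+\alpha_0T)\bar z\ge\tfrac18\alpha_0T'(\bar a-2\eta K\zeta).$$

We may assume $\alpha_0T\ge2$ and $T'\ge T/3$. The first claim follows because $|f_0'(x)|\ge L_0|x|/2$ implies $\sqrt{\mathcal G_T}\ge L_0\bar z/2$.

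For the second claim, let $M_t=\mathbb E\langle u,X^t\rangle$, so that $|M_t|\le a_t$. By (2) and (16),

$$\mathcal J_t\le M_{t+1}-M_t+\gamma a_t+\alpha_0(a_t+\nu_0+\eta K\zeta).$$

Summation by parts with $M_0=0$ gives $\sum_t\varpi_t(M_{t+1}-M_t)\le2\bar a/(T'-1)$. Each of $\gamma$, $\alpha_0$ and $1/(T'-1)$ is at most $Cn^{-2}$. □

### C.3 The Heterogeneity and Base-Network Terms

With no noise and $\zeta_i=\sigma_gu_i$, we have $\mathcal J_t=(1-\gamma)\eta K\sigma_g/2$. For large $n$, (14) gives $\sqrt{\mathcal G_T}\ge cL_0n^2\eta K\sigma_g$. This is the heterogeneity term.

Now take $\zeta=0$ and Gaussian gradient noise of variance $\sigma^2$ at every client. The vector

$$Z^t=\sum_{s<t}W^{t-s}QN^s=QX^t-\sum_{s<t}(W^{t-s}-P)G^s\tag{17}$$

is Gaussian. Each entry has variance $\nu^2m^{-1}\sum_{i\ge2}\sum_{j=1}^t\lambda_i^{2j}$. For $t\ge n^2$ this is at least $c(1+\kappa)\nu^2$, since $\gamma\asymp n^{-2}$ and $\operatorname{tr}W^2\ge m/4$.

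By Cauchy–Schwarz and translation invariance,

$$\|W^j-P\|_{1\to1}\le\min\Big\{2,\Big(\sum_{i\ge2}\lambda_i^{2j}\Big)^{1/2}\Big\}\le Ce^{-cj/n^2}.$$

The last step holds because the eigenvalue at integer frequency $\ell\in(-n/2,n/2]^b$ lies in $[0,e^{-c\|\ell\|^2/n^2}]$.

Take normalized $\ell_1$ norms and expectations in (17), average over $t<T'$, and use (16). As $T'\ge2n^2$,

$$\nu\sqrt{1+\kappa}\le C\bar a+C\delta^2(\bar a+\nu).$$

For small $\delta$, (14) gives

$$\mathcal G_T\ge cL_0^2(1+\kappa)\nu^2.\tag{18}$$

### C.4 The Rectification Term

Let $\zeta=0$, so all clients have the same objective. Some clients will make rare jumps of height $h$, at rate $p$ per round, where

$$h\ge\nu/\delta,\qquad ph^2\le\delta^2\nu^2,\qquad p\tau_R^2\le\bar G^2h^2.\tag{19}$$

A jump alone falls just short of the threshold. Background noise carries it over the threshold more often on one side of the client than on the other. We will prove

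$$\bar a+\nu\ge c\,\psi nph.\tag{20}$$

We may assume $nph\ge\nu$, since otherwise (20) is immediate. Then (19) gives $h\le\delta^2n\nu$, $p\le\delta^4$ and $ph\le\delta^3\nu$.

*Step 1: an asymmetric background.* Let $\Pi=40b=10/w$. Clients in layers divisible by $\Pi$ receive Gaussian gradient noise of variance $\sigma^2$ in the first coordinate. Let $N_g^t$ be its contribution to $N^t$, and define

$$Z^0=0,\qquad H^t=Z^t+N_g^t,\qquad Z^{t+1}=WH^t.$$

On an edge between layers $l$ and $l+1$, the difference $\partial_eH^t$ is a centered Gaussian. Its variance $v_l^t$ depends only on $t$ and $l\bmod\Pi$. Put $\vartheta_l^t=\Pr(\partial_eH^t>\nu)$.

Since $\sum_{j\le t}W^{2j}(I-W)\preceq I$, we have $\mathbb E\|\partial H^t\|_t^2\le\nu^2/\Pi$. Hence $\sum_{l\bmod\Pi}v_l^t\le\nu^2/w$, and Chebyshev's inequality gives $\sum_{l\bmod\Pi}\vartheta_l^t\le\Pi/10$. On the other hand, $v_0^t\ge\nu^2$, so $\vartheta_0^t>0.15$.

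The averages $\bar\vartheta_l=\sum_t\varpi_t\vartheta_l^t$ satisfy the same two bounds. Therefore some residue $l^*$ has

$$|\bar\vartheta_{l^*-1}-\bar\vartheta_{l^*}|\ge\frac1{20\Pi}.\tag{21}$$

*Step 2: jumps and logits.* Call a client *active* if its layer $l$ is congruent to $l^*$. Let $\varsigma_l\in\{\pm1\}$ be the sign of $(\bar\vartheta_{l^*-1}-\bar\vartheta_{l^*})\cos(2\pi l/n)$, with either choice at zero.

Each sample of an active client contains an independent $\xi\sim\mathrm{Bernoulli}(p/K)$. Add the centered term $-\varsigma_l(h/\eta)(\xi-p/K)x_{[1]}$ to its loss, and let its logits be

$$\frac{\sqrt K\,\tau_R}{h+\nu}\;\xi\;(x_{[2]},\dots,x_{[d]}).$$

All other clients have zero logits. By (19), the jumps add at most $\delta^2\sigma^2$ to the gradient variance, and $\mathbb E\|J\|_F^2\le d\bar G^2$. An edge can be flagged only if one of its endpoints jumps in the current round.

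If client $i$ jumps exactly once, then $\tau_R/\phi_i^t=(h+\nu)\sqrt d/\|z\|$ with $z\sim\mathcal N(0,I_{d-1})$. Choose $d$ so large that, in this case,

$$\Pr\big(|\tau_R/\phi_i^t-(h+\nu)|>\sqrt\delta\,\nu\big)\le\delta.\tag{22}$$

Coordinates $2,\dots,d$ are driven only by the probe noise. On every sample path, their norm is at most $\eta\rho\sum_{i,t,k}\|(J_{i,k}^t)^\top z_{i,k}^t\|$. This sum does not depend on $\rho$ and has all moments. For small $\rho$, these coordinates thus have root mean square at most $\delta\nu$, also conditionally on any client's jumps in a given round. We also take $\rho$ small enough that the probes add at most $\sigma$ to $\sigma_\rho$ and to $\sigma_4$.

*Step 3: the background is barely disturbed.* By (15) and nonexpansiveness of mixing, $\mathbb E|X_k^t|^2\le4\nu^2/\alpha_0$ at every local step. Hence $\mathbb E|G^t|^2\le4\alpha_0\nu^2$. Let $N_{\rm jump}^t$ be the centered jump noise. By (2),

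$$X^{t+1}-Z^{t+1}=A^t(X^t-Z^t+N_{\rm jump}^t+G^t)+\psi\operatorname{div}(\chi^t\partial H^t).$$

Here $\mathbb E|N_{\rm jump}^t|^2\le ph^2$. The jumps are independent of $H^t$, so $\mathbb E\|\chi^t\partial H^t\|_t^2\le2p\nu^2$.

Apply $Q$ and split the solution into the three responses of Lemma 2, with horizon $T'$. Their dissipation bounds, together with (2) and (3), give

$$\frac1{T'}\sum_{t<T'}\mathbb E\|\partial(X^t-Z^t)\|_t^2\le C(ph^2+p\nu^2+C_B\alpha_0\nu^2)\le C\delta^2\nu^2.\tag{23}$$

*Step 4: the mean flux.* Let $i$ be active, in layer $l$, and let $j$ be one of its two neighbors in an adjacent layer. Below, "on average" means uniformly over such pairs and with weights $\varpi_t$ over rounds.

Condition on the Bernoulli draws of $i$ in round $t$, and suppose first that they contain exactly one jump. The full model difference in $\mathbb R^d$ is

$$y_i^t-y_j^t=\varsigma_l(h+\Xi)\,(1,0,\dots,0)+o,\qquad \Xi=\varsigma_l(H_i^t-H_j^t).$$

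The conditioning does not change the law of $\Xi$. The remainder $o$ has four parts:

1. The edge difference of $X^t-Z^t$. It is independent of the current draws and is controlled by (23).
2. The centering term, of size $ph\le\delta^3\nu$.
3. Coordinates $2,\dots,d$, controlled in Step 2.
4. The drift difference $G_i^t-G_j^t$.

For the last part, Minkowski's inequality and $\alpha_0\le1/2$ bound the conditional $L^2$ norm of $G_i^t$ by $2\alpha_0(\|x_i^t\|_{L^2}+h+\nu)$, and likewise for $j$. Its mean square is thus at most $C(\alpha_0+\alpha_0^2n^2)\nu^2$ on average. Altogether, $o$ has conditional mean square at most $C\delta^2\nu^2$ on average.

The flag $\chi_{ij}^t$ equals $\mathbb I[\Xi>\nu]$ unless the event in (22) occurs, or

$$\|o\|>\sqrt\delta\,\nu,\qquad\text{or}\qquad|\Xi-\nu|\le2\sqrt\delta\,\nu,\qquad\text{or}\qquad\Xi<-h.$$

The first of these events has probability at most $C\delta$ on average. The second has probability at most $C\sqrt\delta$, because every centered Gaussian density is at most $C/\nu$ on $[\nu/2,\infty)$. The third has probability at most $C\delta^2$.

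Replacing $h+\Xi$ by $h$ and dropping $o$ changes the conditional mean flux by at most $C\nu\le C\delta h$ on average.

Let $\mathsf n$ be the number of jumps of $i$ in the round. Then $p(1-p)\le\Pr(\mathsf n=1)\le p$. Given $\mathsf n\ge2$, the same decomposition bounds the mean absolute first-coordinate difference by $C\mathsf nh$ on average. Since $\mathbb E[\mathsf n;\,\mathsf n\ge2]\le p^2$, such rounds contribute at most $Cp^2h$.

We conclude that, in the first coordinate,

$$\mathbb E\big[\chi_{ij}^t(y_i^t-y_j^t)\big]=\varsigma_l\,ph\,(\vartheta_{ij}^t+\mathrm{err}_{ij}^t),\tag{24}$$

where $|\mathrm{err}_{ij}^t|\le C\sqrt\delta$ on average. Here $\vartheta_{ij}^t$ is $\vartheta_{l^*-1}^t$ if $j$ lies in layer $l-1$, and $\vartheta_{l^*}^t$ if $j$ lies in layer $l+1$.

*Step 5: the current.* Edges within a layer do not contribute to $\mathcal J_t$. For $j$ in layer $l\mp1$,

$$u_i-u_j=\pm\frac{2\pi}n\cos\frac{2\pi l}n+\mathcal O(n^{-2}).$$

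When $n\ge3\Pi$, the average of $|\cos(2\pi l/n)|$ over active layers is at least the average of its square, which is $1/2$. By (21), (24) and the choice of signs,

$$\sum_t\varpi_t\mathcal J_t\ge\psi ph\,\frac w\Pi\,\frac{2\pi}n\Big(\frac1{40\Pi}-C\sqrt\delta-\frac Cn\Big)\ge\frac{c\,\psi ph}n,$$

for small $\delta$ and large $n$. The second inequality in (14) now proves (20).

If the right side of (20) is at least $2\nu$, the first inequality in (14) gives

$$\mathcal G_T\ge cL^2\psi^2n^2(ph)^2.\tag{25}$$

Otherwise, the Gaussian problem behind (18) already satisfies (25).

*Step 6: choice of the jumps.* Let $\hat q=\min\{1,q\}$, and take

$$p=\delta^4\hat q^{4/3},\qquad h=\nu\hat q^{-1/3}/\delta.$$

These values satisfy (19). The centered jump noise of one round has fourth moment at most $4ph^4=4\nu^4$. Assumption 5 therefore holds with $\sigma_4\le(3^{1/4}+\sqrt2+1)\sigma\le4\sigma$. Since $ph=\delta^3\nu\hat q$ and $C_B\asymp n^2$, (25) is the remaining term of (7).

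If Assumption 5 is not required, take $p=\delta^4\hat q$ and $h=\nu\hat q^{-1/2}/\delta$. These values also satisfy (19), and now $(ph)^2=\delta^6\nu^2\hat q$. This proves the last assertion of Theorem 3. □
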